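# Learning Tree Logit Demand Without Learning the Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of tree logit demand when the tree is unknown and the analyst does not control the offer sets. Fitting a tree to such data is NP-hard, even approximately and even when the data come from a model with two nests. We show that the choice probabilities can nevertheless be learned efficiently from one observed choice per offer set, under arbitrary and even adversarial offer sets and product features. If utilities are bounded and the dissimilarity parameters are multiples of $1/K$, the time and the number of transactions are polynomial for every fixed $K$. With an observed no-purchase option at the root, the same method handles trees of any depth and real parameters bounded away from zero, in quasi-polynomial time at each fixed accuracy. A variant is fully polynomial for the classical two-level model. The key step replaces the inverse demand system by a polynomial system that still detects the direction of every forecast error.

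*Key words:* tree logit, unknown nests, improper learning, computational complexity

## 1. Introduction

The tree logit model of McFadden (1981) describes substitution through a hierarchy of products. A grocer might group coffees first by brand and then by roast, so that a customer who finds her usual coffee missing tends to stay with the brand. The grocer might equally well group them first by roast. The two trees predict different responses to a stock-out, and the catalog does not say which is right.

Jagabathula, Rusmevichientong, Venkataraman, and Zhao (2022) gave a scalable method for finding a stationary point of the likelihood when the tree is given. They closed with three directions: estimating the tree from the data, allowing product features, and updating from one transaction at a time. The first is the fundamental difficulty. There are exponentially many trees, and transaction data need not contain the comparisons that distinguish them. Offer sets result from managerial decisions and stock-outs, and no offer set need ever repeat.

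We show that this difficulty lies in producing a tree and can be avoided when predicting demand. Our method is online, allows product features, and never constructs a nest. Its forecasts converge to the true choice probabilities however the offer sets are generated.

### 1.1 Contributions

Let $n$ be the number of products, let $B$ bound the mean utilities, and put $L=ne^B$. Accuracy $\varepsilon$ refers to average total variation distance from the true choice probabilities.

**Efficient learning with an unknown tree.** We obtain the following bounds on time and transactions, up to a factor polynomial in the feature dimension. A model is *anchored* if it has an observed no-purchase option at the root.

| Model with unknown tree | Bound | Theorem |
|---|---|---|
| Dissimilarities are multiples of $1/K$; features allowed | $L^{O(K)}\mathrm{poly}(1/\varepsilon)$ | 4.4 |
| Anchored; any depth; real dissimilarities at least $\lambda_{\mathsf{lower}}$; features allowed | $\exp O\big(\log^2 L/(\lambda_{\mathsf{lower}}^3\varepsilon)\big)$ | 4.6 |
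| Anchored; two levels; any real dissimilarities; no features | $\mathrm{poly}(L,1/\varepsilon)$ | 4.7 |

The number of nests is unrestricted. We assume no variation in the offer sets, no identifiability, and no general position of the parameters.

**Polynomial certificates of forecast error.** Theorems 4.1 and 4.2 are the main technical results. For a model in the first row, they give a polynomial map of degree $K$ whose inner product with the forecast error controls the size of that error. The tree affects only the coefficients of the map. One polynomial kernel therefore covers all trees at once.

**Hardness of estimating the tree.** Unless NP = RP, no polynomial-time method can return a tree logit model within a fixed constant error of the truth (Theorem 3.1). The hard instances lie in all three rows of the table. Leaving the model class is thus necessary for polynomial-time learning.

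### 1.2 Literature Review

For a given tree and fixed dissimilarities, the log-likelihood is concave in the utilities (Daganzo and Kusnic 1993), but the joint problem is not concave. Jagabathula et al. (2022) guarantee stationarity. For given nests, Pham and Mai (2026) certify global optimality in time exponential in the number of free dissimilarities.

For an unknown tree, Benson et al. (2016) recover the structure from adaptively chosen pairs and triples. Yu et al. (2026) identify nests from $O(\log n)$ designed assortments, each offered many times, under a general position assumption. Both guarantees require control of the offer sets. For given data, Aboutaleb et al. (2020) use mixed-integer nonlinear programming, and Kovach and Tserenjigmid (2022) minimize a distance over partitions. We know of no earlier subexponential-time guarantee for an unknown tree under arbitrary offer sets.

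We build on several existing ideas:

- The closed-form inversion of nested logit demand is due to Berry (1994), with extensions by Verboven (1996) and Fosgerau et al. (2024).
- Our algorithm is an instance of defensive forecasting (Vovk et al. 2005). We use the randomized, vector-valued kernel form of Farina and Perdomo (2026), which rests on expected variational inequalities (Zhang et al. 2025). Lemma 4.3 is a minor adaptation of their guarantee. That framework ensures that forecasts pass a family of tests. Our contribution is to show that passing polynomial tests forces accuracy for every tree logit model.
- The two-level result uses the single-index idea of Kalai and Sastry (2009) and Kakade et al. (2011).
- The observation that prediction can be easier than fitting within a class goes back to Pitt and Valiant (1988).

### 1.3 Organization and Notation

Section 2 states the problem, Section 3 gives the hardness result, and Section 4 develops the method. Section 5 lists what remains open. Longer proofs are in the appendices.

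Vectors indexed by an offer set are extended by zero. We write $z(A)=\sum_{\ell\in A}z_\ell$, $\mathbf 1_A$ for the indicator vector of $A$, and $e_\ell$ for a unit vector. Also, $(x)^+=\max(x,0)$ and $\mathsf{TV}(p,p')=\frac12\|p-p'\|_1$.

## 2. Overview and Problem Formulation

### 2.1 The Tree Logit Model

The products $\mathcal N=\{1,\dots,n\}$ are the leaves of a rooted tree. Each non-leaf node $j$ has a dissimilarity $\lambda_j>0$, with $\lambda_{\mathsf{root}}=1$ and $\lambda_j\le\lambda_{\mathsf{pa}(j)}$, where $\mathsf{pa}(j)$ is the parent of $j$. We write $\lambda_{\mathsf{lower}}$ for a positive lower bound on the dissimilarities. The model has *resolution $K$* if every $\lambda_j$ is a multiple of $1/K$.

Fix a nonempty offer set $S$ and mean utilities $\mu\in\mathbb R^S$, and delete every node with no offered leaf below it. Put $W_\ell=\mu_\ell$ at the leaves, and define

$$
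W_j=\lambda_j\log\sum_{k\in\mathsf{Children}(j)}e^{W_k/\lambda_j},
\qquad
P_\ell=\prod_{k\in\mathsf{path}(\mathsf{root},\ell]}e^{(W_k-W_{\mathsf{pa}(k)})/\lambda_{\mathsf{pa}(k)}}. \tag{1}
$$

The path includes $\ell$ and excludes the root. The customer chooses $\ell$ with probability $P_\ell$.

Utilities have the form $\mu_\ell=\langle\beta_\ell,x_\ell\rangle$. The features $x_\ell\in\mathbb R^m$ are observed and satisfy $\|x_\ell\|_2\le1$. The coefficients are unknown and satisfy $\|\beta_\ell\|_2\le B$, where $B\ge1$. The model without features has $m=1$ and $x_\ell=1$.

The set $\mathcal N$ may contain a no-purchase option anywhere in the tree, or none. An *anchored* model has an additional option $0$ that is always offered, has utility zero, and is a child of the root.

### 2.2 Inverting the Choice Probabilities

Let $d(i,\ell)$ be the dissimilarity at the nearest common ancestor of $i$ and $\ell$, with $d(\ell,\ell)=0$. This distance is an ultrametric: $d(i,\ell)\le\max\{d(i,i'),d(i',\ell)\}$. Hence the balls

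$$A_\ell(s)=\{i\in\mathcal N:d(i,\ell)\le s\}$$

partition $\mathcal N$ for each $s$, and the partition coarsens as $s$ grows. For $z\in\mathbb R^S_{>0}$, define

$$u_\ell(z)=\int_0^1\log z(A_\ell(s))\,ds.$$

Let $G(\mu)=e^{W_{\mathsf{root}}}$, computed without option $0$. The following facts are standard, and Appendix A proves them in this notation.

**Lemma 2.1 (Inverse Demand)** *For each offer set $S$:*

*(a) $\nabla G=G\cdot P$ and $G\le\sum_{\ell\in S}e^{\mu_\ell}$.*

*(b) The map $\nabla G:\mathbb R^S\to\mathbb R^S_{>0}$ is a bijection with inverse $u$.*

*(c) The Hessian $J=\nabla^2G$ has nonpositive off-diagonal entries. Its row $\ell$ sums to $\partial_\ell G$, and $J_{\ell\ell}\le\partial_\ell G/\lambda_{\mathsf{lower}}$.*

In particular, $G\le L$ at the true utilities. In an anchored model, $p_0=1/(1+G)$, and the vector of *odds* $(p_\ell/p_0)_{\ell\in S}$ equals $\nabla G$.

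### 2.3 The Learning Problem

In transaction $t=1,\dots,Q$, an offer set $S^t$ and features $x^t$ are revealed. They may depend arbitrarily on the past. The analyst issues a forecast $\hat p^t$ and then observes a single choice $c^t$. Given the past and $(S^t,x^t)$, this choice is drawn from the true probabilities $p^t$, independently of the forecast. We measure performance by

$$\mathsf{Err}_Q=\frac1Q\sum_{t=1}^Q\mathbb E\,\mathsf{TV}(\hat p^t,p^t).$$

This formulation includes out-of-sample prediction. Suppose the pairs $(S^t,x^t)$ are independent draws from an arbitrary distribution. Choose $\tau$ uniformly from $\{1,\dots,Q\}$, and forecast a fresh pair using the first $\tau-1$ transactions. The expected error is then $\mathsf{Err}_Q$.

## 3. Hardness of Estimating the Tree

The natural approach is to search for a tree that fits the data. This is intractable even when the model is correct.

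**Theorem 3.1 (No Efficient Estimator Returns a Good Tree)** *Let $\varepsilon_0=10^{-7}$. Consider anchored two-level models with zero utilities and two nests, each of dissimilarity $1/2$. Offer sets contain at most four products and are drawn independently from an arbitrary distribution.*

*(a) Unless NP = RP, no polynomial-time algorithm returns, with probability at least $1/2$, a tree logit model with expected total variation error at most $\varepsilon_0$. The returned model may have any depth, any rational parameters, and option $0$ in any position.*

*(b) Unless P = NP, no polynomial-time algorithm finds, for every dataset, a tree and parameters whose average negative log-likelihood is within $\varepsilon_0^2/8$ of the infimum.*

The proof is in Appendix B. It uses offer sets whose choice probabilities reveal that four products form two pairs, without revealing which products are paired. Such data are easy to predict, but explaining them with a tree requires solving a satisfiability problem.

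## 4. A Method That Does Not Search over Trees

### 4.1 Variable transformation

By Lemma 2.1, a forecast $z$ of the odds is correct exactly when $u(z)=\mu$. Testing this condition for an unknown tree appears to require all the functions $\log z(A)$, one for each of exponentially many sets $A$.

At resolution $K$, the balls are constant on each interval $[k/K,(k+1)/K)$. Exponentiating therefore gives

$$
\Pi_\ell(z):=e^{K(u_\ell(z)-\mu_\ell)}=e^{-K\mu_\ell}\prod_{k=0}^{K-1}z\big(A_\ell(k/K)\big). \tag{2}
$$

The right side is a polynomial of degree $K$, defined for all $z\ge0$. For example, if brands have dissimilarity $2/3$ and roast groups within a brand have dissimilarity $1/3$, then

$$\Pi_\ell(z)=e^{-3\mu_\ell}\,z_\ell\;z(\text{roast group of }\ell)\;z(\text{brand of }\ell).$$

A polynomial identity alone does not suffice, because a single choice gives unbiased estimates only of linear functions of the true probabilities. We need the inner product of $\Pi(z)$ with the forecast error to have the correct sign, however wrong the forecast is. The next two theorems establish this.

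**Theorem 4.1 (Polynomial Certificate for Shares)** *Let the model have resolution $K$, and let $p=P$. For every probability vector $z$ on $S$,*

$$\langle\Pi(z),z-p\rangle\ \ge\ \frac{\mathsf{TV}(z,p)^2}{8K\,G^K}.$$

*Proof:* Draw $\ell$ from $p$. For $k=0,\dots,K$, put

$$M_k=\frac{z(A_\ell(1-k/K))}{p(A_\ell(1-k/K))},\qquad R_k=M_1\cdots M_k,$$

with $R_0=1$. The partitions refine as $k$ increases, and $(M_k)$ is a martingale with respect to them. It starts at $M_0=1$ and ends at $M_K=z_\ell/p_\ell$.

Lemma 2.1 gives $\Pi_\ell(p)=G^{-K}$, so $\Pi_\ell(z)=G^{-K}R_K$. The left side of the theorem is therefore $G^{-K}a_K$, where $a_k=\mathbb E[R_k(M_k-1)]$. Using $M_k(M_k-1)=(M_k-1)^2+(M_k-1)$ and the martingale property, we get

$$a_k=\mathbb E[R_{k-1}(M_k-1)^2]+a_{k-1}.$$

Since $a_0=0$,

$$a_K=\mathbb E\sum_{k=1}^KR_{k-1}(M_k-1)^2. \tag{3}$$

We bound the sum in (3) for each outcome. If $R_{K-1}\ge1/2$, its last term is at least $(M_K-1)^2/2$.

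Otherwise, let $\tau$ be the first index with $R_\tau<1/2$. Because $R_\tau\ge1-\sum_{k\le\tau}(1-M_k)^+$, we have $\sum_{k\le\tau}|M_k-1|>1/2$. Also, $R_{k-1}\ge1/2$ for $k\le\tau$. By Cauchy–Schwarz, the sum is at least $1/(8K)$.

In both cases the sum is at least $((1-M_K)^+)^2/(8K)$. Since $\mathbb E(1-M_K)^+=\mathsf{TV}(z,p)$, Jensen's inequality finishes the proof. ∎

Theorem 4.1 does not by itself cover real dissimilarities. The factor $G^{-K}$ varies greatly across offer sets, so rounding errors on some sets could conceal forecast errors on others. In an anchored model, we can work with odds and avoid this factor.

**Theorem 4.2 (Polynomial Certificate for Odds)** *Let the model have resolution $K$, and let $r=\nabla G(\mu)$ for any $\mu\in\mathbb R^S$. For every $z\in\mathbb R^S_{\ge0}$,*

$$\langle\Pi(z)-\mathbf 1,z-r\rangle\ \ge\ \frac{\lambda_{\mathsf{lower}}}8\|z-r\|_1-\frac{\|r\|_1}{eK}.$$

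The proof is in Appendix C.

### 4.2 The forecasting algorithm

The algorithm chooses a vector $z^t$ in a set $Z^t\subset\mathbb R^{S^t}$ and records a residual $\rho^t$. It has two modes, and odds mode requires option $0$.

| | Share mode | Odds mode |
|---|---|---|
| Set $Z^t$ | probability vectors | $z\ge0$ with $z(S^t)\le L$ |
| Radius $D$ | $1$ | $L$ |
| Forecast $\hat p^t$ | $z^t$ | $(1,z^t)/(1+z^t(S^t))$ |
| Residual $\rho^t$ | $z^t-e_{c^t}$ | $z^t$ if $c^t=0$, otherwise $-e_{c^t}$ |
| Target $r^t$ | $p^t$ | $(p^t_\ell/p^t_0)_{\ell\in S^t}$ |
| Weight $w^t$ | $1$ | $p_0^t$ |

The target and weight appear only in the analysis. In both modes, conditional on the past, $S^t$, $x^t$, and $z^t$, the residual has mean

$$w^t(z^t-r^t). \tag{4}$$

For each product, let $\Phi_\ell(S,x,z)$ be a map into a Hilbert space, with norm at most $\Gamma$. The algorithm uses only inner products of these maps.

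> **Initialization:** Start with no records.
>
> **Description:** For each transaction $t=1,2,\dots$, perform two steps.
>
> **Step 1: Forecast.** For $\ell\in S^t$, define
> $$F^t_\ell(z)=\sum_{s<t}\rho^s_\ell\,\big\langle\Phi_\ell(S^s,x^s,z^s),\Phi_\ell(S^t,x^t,z)\big\rangle.$$
> Starting from any $y^1\in Z^t$, iterate
> $$y^{a+1}=\mathsf{Proj}_{Z^t}\big(y^a-F^t(y^a)/(t^2\Gamma^2)\big).$$
> Choose $z^t$ uniformly from $y^1,\dots,y^{t^2}$, and issue $\hat p^t$.
>
> **Step 2: Record.** Observe $c^t$, and store $(S^t,x^t,z^t,\rho^t)$.

The projection is Euclidean. For the maps used below, the first $Q$ transactions take a number of arithmetic operations polynomial in $n,m,K,Q$.

**Lemma 4.3 (The Forecasts Pass All Kernel Tests)** *Suppose $r^t\in Z^t$ for all $t$. Fix $\theta=(\theta_\ell)_{\ell\in\mathcal N}$, with $\|\theta\|^2=\sum_\ell\|\theta_\ell\|^2$, and put $\psi^t_\ell=\langle\theta_\ell,\Phi_\ell(S^t,x^t,z^t)\rangle$. Then*

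$$\frac1Q\sum_{t=1}^Q\mathbb E\big[w^t\langle\psi^t,z^t-r^t\rangle\big]\le\frac{4D\Gamma\|\theta\|}{\sqrt Q}.$$

The proof is in Appendix D.

### 4.3 Convergence guarantees

Let $\phi$ be a feature map on $\mathbb R^m$ for the positive semidefinite kernel $e^{KB\langle x,x'\rangle}$. We take

$$\Phi_\ell(S,x,z)=\big(1,\ \phi(x_\ell)\otimes z^{\otimes K}\big). \tag{5}$$

The inner product needed in Step 1 is then $1+e^{KB\langle x_\ell,x'_\ell\rangle}\langle z,z'\rangle^K$, and we may use $\Gamma^2=2e^{KB}D^{2K}$. The algorithm thus needs only $n$, $B$, and $K$.

For a model of resolution $K$ and a number $\alpha\in(0,1]$, consider

$$\theta_\ell=\Big(-1,\ \alpha\,\phi(-\beta_\ell/B)\otimes\mathbf 1_{A_\ell(0)}\otimes\cdots\otimes\mathbf 1_{A_\ell((K-1)/K)}\Big).$$

By (2), $\langle\theta_\ell,\Phi_\ell(S,x,z)\rangle=\alpha\Pi_\ell(z)-1$. The same $\theta$ works for every offer set because $z$ vanishes outside $S$. Moreover, $\|\theta\|^2\le n(1+e^{KB}n^K)\le2nL^K$.

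Write $\Pi^t$ for (2) at the utilities of transaction $t$. Since $ne^{KB}\le L^K$, Lemma 4.3 gives

$$\frac1Q\sum_{t=1}^Q\mathbb E\big[w^t\langle\alpha\Pi^t(z^t)-\mathbf 1,z^t-r^t\rangle\big]\le\frac{8D^{K+1}L^K}{\sqrt Q}. \tag{6}$$

**Theorem 4.4 (Polynomial-Time Learning at Fixed Resolution)** *Suppose choices follow any tree logit model of resolution $K$. For every process generating the offer sets and features, share mode with the map (5) satisfies*

$$\mathsf{Err}_Q\le8\sqrt K\,L^K\,Q^{-1/4}.$$

*Proof:* Apply (6) with $\alpha=D=w^t=1$, noting that $\langle\mathbf 1,z^t-p^t\rangle=0$. By Theorem 4.1 and $G\le L$, the average of $\mathbb E\,\mathsf{TV}(z^t,p^t)^2$ is at most $64KL^{2K}/\sqrt Q$. Jensen's inequality gives the claim. ∎

In odds mode, the data need only be close to a model of resolution $K$. The approximation error is not multiplied by any power of $L$.

**Theorem 4.5 (Robustness)** *Let the true odds $r^t$ be arbitrary, with $\|r^t\|_1\le L$. Suppose some anchored model of resolution $K$, with dissimilarities at least $\lambda_{\mathsf{lower}}$, has odds $\tilde r^t$ satisfying*

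$$|\log(r^t_\ell/\tilde r^t_\ell)|\le\delta\le1/2\qquad\text{for all }t\text{ and }\ell\in S^t.$$

*Then odds mode with the map (5) satisfies*

$$\mathsf{Err}_Q\le\frac8{\lambda_{\mathsf{lower}}}\left(5\delta+\frac1K+\frac{8L^{2K+1}}{\sqrt Q}\right).$$

*Proof:* Fix a transaction and omit its index. Raise every utility of the approximating model by $\delta$. Its odds become $\bar r=e^\delta\tilde r$, and its certificate becomes $\psi=e^{-K\delta}\Pi(z)-\mathbf 1$. We have $r\le\bar r\le e^{2\delta}r$, so

$$\|\bar r-r\|_1\le4\delta\|r\|_1,\qquad\|\bar r\|_1\le e\|r\|_1.$$

The entries of $\psi$ may be very large, but they are at least $-1$. Because the shift made $\bar r-r$ nonnegative, $\langle\psi,\bar r-r\rangle\ge-\|\bar r-r\|_1$. Theorem 4.2, applied at $\bar r$, now yields

$$
\begin{aligned}
\langle\psi,z-r\rangle
&\ge\frac{\lambda_{\mathsf{lower}}}8\|z-\bar r\|_1-\frac{\|r\|_1}K-\|\bar r-r\|_1\\
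&\ge\frac{\lambda_{\mathsf{lower}}}8\|z-r\|_1-\Big(\frac1K+5\delta\Big)\|r\|_1.
\end{aligned}
$$

Nonzero nonnegative vectors $a,b$ satisfy $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|b\|_1$. Taking $a=(1,z)$ and $b=(1,r)$ gives

$$\mathsf{TV}(\hat p,p)\le p_0\|z-r\|_1. \tag{7}$$

Multiply the lower bound on $\langle\psi,z-r\rangle$ by $p_0$, and use (7) and $p_0\|r\|_1\le1$. The result follows from (6) with $\alpha=e^{-K\delta}$. ∎

Appendix E shows that rounding the dissimilarities up to multiples of $1/K$ gives $\delta=3\log L/(K\lambda_{\mathsf{lower}}^2)$, regardless of depth. This yields the general result.

**Theorem 4.6 (Any Depth and Real Dissimilarities)** *Suppose choices follow any anchored tree logit model with dissimilarities at least $\lambda_{\mathsf{lower}}$. For $\varepsilon\in(0,1)$, let*

$$K=\left\lceil\frac{256\log L}{\lambda_{\mathsf{lower}}^3\varepsilon}\right\rceil,\qquad Q\ge\left(\frac{128L^{2K+1}}{\lambda_{\mathsf{lower}}\varepsilon}\right)^2.$$

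*For every process generating the offer sets and features, odds mode with the map (5) satisfies $\mathsf{Err}_Q\le\varepsilon$.*

#### 4.3.1 Guarantee for the two-level model

With two levels, the odds of a product are a monotone function of one linear function of $\mathbf 1_S$. A different map $\Phi$ then removes all dependence on the dissimilarities.

**Theorem 4.7 (Fully Polynomial Learning of Nested Logit)** *Suppose choices follow an anchored two-level model without features, with unknown nests and arbitrary dissimilarities in $(0,1]$. For every process generating the offer sets, odds mode with the map of Appendix F achieves $\mathsf{Err}_Q\le\varepsilon$ using $\mathrm{poly}(L,1/\varepsilon)$ transactions and operations.*

## 5. Conclusion and Future Research

From arbitrary transaction data, a good tree is hard to find, while the demand generated by a tree can be learned efficiently. These are complexity results. The exponents are large, and we make no claim about numerical performance. The guarantees concern the offer sets that arrive, or new ones from the same distribution.

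Two questions remain open. We do not know whether real dissimilarities admit a fully polynomial method with three or more levels. We also do not know whether the exponent in Theorem 4.4 must grow with $K$.

## Appendix A: Proof of Lemma 2.1

**Part (a).** By (1), $\partial W_j/\partial W_k=e^{(W_k-W_j)/\lambda_j}$ for a child $k$ of $j$. The chain rule gives $\partial_\ell G=GP_\ell$. Thus

$$
\begin{aligned}
\log\partial_\ell G
&=W_{\mathsf{root}}-\sum_{k\in\mathsf{path}(\mathsf{root},\ell]}\frac{W_{\mathsf{pa}(k)}-W_k}{\lambda_{\mathsf{pa}(k)}}\\
&=\frac{\mu_\ell}{\lambda_{\mathsf{pa}(\ell)}}-\sum_{j\in\mathsf{path}(\mathsf{root},\ell)}\Big(\frac1{\lambda_j}-\frac1{\lambda_{\mathsf{pa}(j)}}\Big)W_j,
\end{aligned}\tag{8}
$$

where the last path excludes both endpoints. The coefficients in the last sum are nonnegative and total $1/\lambda_{\mathsf{pa}(\ell)}-1$. Since $W_j\ge\mu_\ell$, we get $\partial_\ell G\le e^{\mu_\ell}$. Summing over $\ell$ bounds $G$.

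**Part (b).** Take $z>0$, and let $z(j)$ be its total over the leaves below node $j$. Set $\lambda_\ell=0$ at leaves, and define

$$v_j=\lambda_j\log z(j)+\int_{\lambda_j}^1\log z(A_\ell(s))\,ds,$$

where $\ell$ is any offered leaf below $j$. The choice of $\ell$ does not matter. If $k$ is a child of $j$ and $\ell$ is below $k$, then $A_\ell(s)$ is the leaf set of $k$ for $s\in[\lambda_k,\lambda_j)$. Hence

$$v_\ell=u_\ell(z),\qquad v_{\mathsf{root}}=\log z(S),\qquad e^{(v_k-v_j)/\lambda_j}=\frac{z(k)}{z(j)}. \tag{9}$$

Summing the last identity over $k$ shows that $v$ satisfies recursion (1) with leaf values $u(z)$. At these utilities, $G=z(S)$ and $P=z/z(S)$. Thus $\nabla G(u(z))=z$.

Conversely, let $z=\nabla G(\mu)$. By (1) and (9), $v$ and $W$ agree at the root and have equal increments along every edge. Hence $u(z)=\mu$.

**Part (c).** Each $W_j$ is nondecreasing in $\mu$. Differentiating the second expression in (8) gives the off-diagonal signs and the diagonal bound. Differentiating $\nabla G(\mu+a\mathbf 1)=e^a\nabla G(\mu)$ at $a=0$ gives the row sums. ∎

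## Appendix B: Proof of Theorem 3.1

It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least one tenth of the clauses (Håstad 2001). Let $R(a,b,c)$ require exactly one of three literals to be true (Schaefer 1978). We use the standard replacement of a clause $a\vee b\vee c$ by

$$R(\bar a,y_1,y_2),\qquad R(y_2,b,y_3),\qquad R(y_3,y_4,\bar c),$$

with fresh variables $y_1,\dots,y_4$. These constraints can be satisfied exactly when the clause is true. It is therefore NP-hard to distinguish satisfiable systems of $R$-constraints from systems in which every assignment violates at least a $1/30$ fraction.

**The offer sets.** Create a product for each literal, and two more products $T$ and $F$. Call $a,\bar a$ *mates*, and likewise $T,F$. Associate 16 offer sets with each constraint $R(a,b,c)$:

- the eight singletons from $T,F,a,\bar a,b,\bar b,c,\bar c$;
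- the four pairs of mates;
- the three sets $\{T,F,a,\bar a\}$, $\{T,F,b,\bar b\}$, and $\{T,F,c,\bar c\}$;
- the set $\{T,a,b,c\}$.

Draw a uniform constraint, and then a uniform one of its sets. Let $p^*$ give each product odds $1$ in the singletons and pairs, and odds $2^{-1/2}$ in the sets of size four. Every offered option has probability at least $1/6$.

Suppose the system is satisfiable. Put $T$ and the true literals in one nest, and all other products in another, with dissimilarities $1/2$ and zero utilities. Mates lie in different nests, and each set of size four has two products in each nest. This model therefore produces $p^*$. We can sample from $p^*$ without knowing the satisfying assignment.

**Decoding a fitted model.** Take any tree logit model on $\mathcal N\cup\{0\}$, with distance $d$ and balls $A_i(s)$. Put $d_i=d(0,i)$. Call two products *close* if their distance is at most $0.6\,d_T$. This is an equivalence relation. Set a variable to true exactly when its positive literal is close to $T$.

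*Claim: If the model is within total variation $10^{-4}$ of $p^*$ on all 16 sets of a constraint, the assignment satisfies that constraint.*

On these sets, the base-two logarithm of any ratio of probabilities of nonempty events is within $0.002$ of its value under $p^*$. Lemma 2.1(b), applied to $i$ and $0$, shows that the fitted probabilities $p$ satisfy

$$\mu_i-\mu_0=\int_0^{d_i}\log\frac{p(A_i(s))}{p(A_0(s))}\,ds.$$

The singleton $\{i\}$ gives $|\mu_i-\mu_0|/\log2\le0.002\,d_i$. So, with $\gamma=0.004$, each of the 16 sets $S$ and each $i\in S$ satisfy

$$\left|\int_0^{d_i}\log_2\frac{p^*(A_i(s))}{p^*(A_0(s))}\,ds\right|\le\gamma d_i. \tag{10}$$

First consider mates $i,i'$ with $d_i\ge d_{i'}$. The largest of the three distances among $0,i,i'$ is $d_i$. Let $s_0$ be the smallest. The integrand in (10) is zero below $s_0$ and is constantly $1$ or $-1$ on $[s_0,d_i)$. Thus all three distances are at least $(1-\gamma)d_i$.

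Next consider $S=\{T,F,a,\bar a\}$, and let $i\in S$ attain $\Delta=\max_{i'\in S}d_{i'}$. The integrand for $i$ is at most $\log_2|A_i(s)\cap S|-1/2$. If neither member of the other pair were at distance less than $\Delta$ from $i$, the integral would be at most $(\gamma-1/2)\Delta$, contradicting (10). So one of them is, and its distance from $0$ must equal $\Delta$. By the preceding paragraph, all four distances to $0$ and both distances between mates lie in $[(1-\gamma)\Delta,\Delta]$. The same argument applies to $b$ and $c$.

Rescale distances so that $d_T=1$, which preserves (10). The distances just listed now lie in $(0.99,1.005)$. For any of the four sets of size four, the integrand equals $\log_2|A_i(s)\cap S|-1/2$ when $s<0.99$. Its absolute value is always less than $3$. Therefore

$$I_i:=\int_0^{0.99}\log_2|A_i(s)\cap S|\,ds\in[0.445,\,0.545]. \tag{11}$$

In $\{T,F,a,\bar a\}$, a ball of radius below $0.99$ contains no pair of mates, so it has at most two members. By (11), each product is within distance $0.545$ of a member of the other pair. Hence one of $a,\bar a$ is close to $T$ and the other to $F$. By construction, the true literal is the one close to $T$. The same holds for $b$ and $c$.

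If $R(a,b,c)$ were violated, three members of $\{T,a,b,c\}$ would be mutually close. Each would have $I_i\ge0.39\log_23>0.61$, contradicting (11). This proves the claim.

**Part (a).** Suppose the fitted model has expected error at most $\varepsilon_0$. By Markov's inequality, the hypothesis of the claim fails for at most a fraction $16\cdot10^4\varepsilon_0<1/30$ of the constraints.

Run the supposed algorithm on samples from $p^*$, simulated with exponentially small error. Accept if the decoded assignment violates fewer than a $1/30$ fraction of the constraints. This procedure accepts satisfiable systems with constant probability and never accepts the other systems. Hence NP = RP.

**Part (b).** Include a constant number of transactions for each of the 16 sets of each constraint. Choose their empirical frequencies $f$ so that $\mathsf{KL}(f\|p^*)\le\varepsilon_0^2/8$. The average negative log-likelihood of a model $p$ is a constant plus the average of $\mathsf{KL}(f\|p)$.

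For a satisfiable system, a solution within $\varepsilon_0^2/8$ of the infimum has average divergence at most $\varepsilon_0^2/4$. By Pinsker's inequality, its average distance from $p^*$ is at most $\varepsilon_0/\sqrt8+\varepsilon_0/4<\varepsilon_0$. Decoding it as above gives P = NP. ∎

## Appendix C: Proof of Theorem 4.2

By continuity, assume $z>0$. Let $\lambda$ be the smallest dissimilarity, so that $\lambda\ge\max\{1/K,\lambda_{\mathsf{lower}}\}$. Put

$$g=u(z)-\mu,\qquad\psi_\ell=e^{Kg_\ell}-1=\Pi_\ell(z)-1.$$

Let $r(s)$ and $J(s)$ be the gradient and Hessian of $G$ at $\mu+sg$. By Lemma 2.1(b),

$$z-r=\int_0^1J(s)g\,ds. \tag{12}$$

The row sums in Lemma 2.1(c) give

$$\psi^\top J(s)g=\sum_\ell r_\ell(s)\psi_\ell g_\ell+\sum_{i<\ell}\big(-J_{i\ell}(s)\big)(\psi_i-\psi_\ell)(g_i-g_\ell).$$

The second sum is nonnegative because each $\psi_\ell$ is the same increasing function of $g_\ell$. In the first sum,

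$$\psi_\ell g_\ell\ge|g_\ell|\big(1-e^{-K|g_\ell|}\big)\ge|g_\ell|-\frac1{eK}.$$

Since $\sum_\ell r_\ell(s)=G(\mu+sg)$, we obtain

$$\langle\psi,z-r\rangle\ge\int_0^1\sum_\ell r_\ell(s)|g_\ell|\,ds-\frac1{eK}\int_0^1G(\mu+sg)\,ds. \tag{13}$$

Column $\ell$ of $J(s)$ has absolute sum $2J_{\ell\ell}(s)-r_\ell(s)\le2r_\ell(s)/\lambda$. By (12), the first integral in (13) is at least $(\lambda/2)\|z-r\|_1$.

The Hessian is diagonally dominant with positive diagonal, so $G$ is convex. Thus

$$G(\mu+sg)\le\max\{\|r\|_1,\|z\|_1\}\le\|r\|_1+\|z-r\|_1.$$

The result follows because $\lambda/2-1/(eK)\ge\lambda(1/2-1/e)\ge\lambda/8$. ∎

## Appendix D: Proof of Lemma 4.3

The Euclidean diameter of $Z^t$ and the norm of each residual are at most $2D$. Hence $\|F^t(z)\|_2\le2tD\Gamma^2$. Put $\eta=1/(t^2\Gamma^2)$. Since projection does not increase the distance to $r^t$,

$$\|y^{a+1}-r^t\|_2^2\le\|y^a-r^t\|_2^2-2\eta\langle F^t(y^a),y^a-r^t\rangle+\eta^2\|F^t(y^a)\|_2^2.$$

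Summing over $a$ yields

$$\frac1{t^2}\sum_{a=1}^{t^2}\langle F^t(y^a),y^a-r^t\rangle\le\frac{4D^2}{2\eta t^2}+\frac\eta2(2tD\Gamma^2)^2=4D^2\Gamma^2. \tag{14}$$

Define $V^t_\ell=\sum_{s<t}\rho^s_\ell\Phi_\ell(S^s,x^s,z^s)$, and let $V^t=(V^t_\ell)_\ell$. Expanding the square gives

$$\|V^{t+1}\|^2\le\|V^t\|^2+2\langle F^t(z^t),\rho^t\rangle+4D^2\Gamma^2.$$

The target $r^t$ and the weight $w^t\in(0,1]$ are determined before $z^t$ is drawn. By (4) and (14), the middle term has expectation at most $8D^2\Gamma^2$. Thus $\mathbb E\|V^{Q+1}\|^2\le12QD^2\Gamma^2$. Using (4) again,

$$\sum_{t=1}^Q\mathbb E\big[w^t\langle\psi^t,z^t-r^t\rangle\big]=\mathbb E\langle\theta,V^{Q+1}\rangle\le4D\Gamma\|\theta\|\sqrt Q.\qquad∎$$

## Appendix E: Proof of Theorem 4.6

Put $\tilde\lambda_j=\lceil K\lambda_j\rceil/K$. Rounding preserves the ordering constraints, the value at the root, and the lower bound. Tildes refer to this model, which has resolution $K$.

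Let $n_j$ count the offered leaves below $j$, and put $\kappa=1/K$. We claim that

$$0\le\tilde W_j-W_j\le\kappa\log n_j. \tag{15}$$

Both bounds hold at the leaves. The function $\lambda\log\sum_ke^{v_k/\lambda}$ is nondecreasing in $\lambda$ and in each $v_k$, so the lower bound follows by induction. For the upper bound, induction and Hölder's inequality give

$$\tilde W_j\le(\lambda_j+\kappa)\log\sum_k\exp\Big(\frac{W_k+\kappa\log n_k}{\lambda_j+\kappa}\Big)\le W_j+\kappa\log\sum_kn_k,$$

where the sums are over the children of $j$.

We compare the odds in two steps. First replace $\lambda$ by $\tilde\lambda$ in (8), holding the $W_j$ fixed. Each reciprocal changes by at most $1/(K\lambda_{\mathsf{lower}}^2)$. The increments $W_{\mathsf{pa}(k)}-W_k$ are nonnegative and total $W_{\mathsf{root}}-\mu_\ell\le2\log L$. The first expression in (8) therefore changes by at most $2\log L/(K\lambda_{\mathsf{lower}}^2)$.

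Next replace $W$ by $\tilde W$. By (15) and the second expression in (8), the further change is at most $\log n/(K\lambda_{\mathsf{lower}})$. Thus

$$|\log(r_\ell/\tilde r_\ell)|\le\delta:=\frac{3\log L}{K\lambda_{\mathsf{lower}}^2}\le\frac12.$$

Since $\log L\ge1$, Theorem 4.5 gives

$$\mathsf{Err}_Q\le\frac{128\log L}{K\lambda_{\mathsf{lower}}^3}+\frac{64L^{2K+1}}{\lambda_{\mathsf{lower}}\sqrt Q}\le\varepsilon.\qquad∎$$

## Appendix F: Proof of Theorem 4.7

Take $\varepsilon\in(0,1)$, and put $\zeta=\varepsilon^2/(12n^2L)$ and $C=e^{4B}/\zeta^2$. Use the map

$$\Phi_\ell(S,z)=e_{\lfloor z_\ell/\zeta\rfloor}\otimes\mathbf 1_S,\qquad\Gamma^2=n.$$

**Truncating the weights.** Fix a product $\ell$ in a nest $N$ of dissimilarity $\lambda$. If $\ell$ is a child of the root, take $N=\{\ell\}$ and $\lambda=1$. Its odds are $r_\ell=f(U)$, where

$$f(v)=e^{\mu_\ell}v^{\lambda-1},\qquad U=\sum_{i\in N\cap S}e^{(\mu_i-\mu_\ell)/\lambda}.$$

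Truncate each summand of $U$ at $C$ to obtain $\bar U\in[1,nC]$, and put $\bar r_\ell=f(\bar U)$. If any truncation occurs, then $2B/\lambda>\log C\ge4B$. In that case $\lambda<1/2$ and $\bar r_\ell\le e^BC^{-1/2}\le\zeta$. So in all cases $0\le\bar r_\ell-r_\ell\le\zeta$.

**The test.** For each multiple $b$ of $\zeta$ in $[0,L]$, define

$$
\psi_{\ell,b}(S)=
\begin{cases}
1,&b>f(1),\\
-1,&b<f(nC),\\
\bar U/h-1,&\text{otherwise},
\end{cases}
$$

where $h\in[1,nC]$ is a fixed solution of $f(h)=b$. On sets containing $\ell$, this is a linear function of $\mathbf 1_S$ with coefficients at most $C$ in absolute value. Together these functions define a test $\theta$ with $\|\theta\|\le nC\sqrt{1+L/\zeta}$.

We have $\psi_{\ell,b}\ge-1$ and

$$(b-\bar r_\ell)\psi_{\ell,b}\ge(b-\bar r_\ell)^2/L. \tag{16}$$

In the first two cases, (16) holds because the signs agree and $|b-\bar r_\ell|\le L$. In the third case, if $\bar U\ge h$, then

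$$0\le b-\bar r_\ell=b\big(1-(h/\bar U)^{1-\lambda}\big)\le L\psi_{\ell,b}.$$

If $\bar U<h$, then

$$0\le\bar r_\ell-b=\bar r_\ell\big(1-(\bar U/h)^{1-\lambda}\big)\le-L\psi_{\ell,b}.$$

**The error bound.** For a forecast $z$, put $b_\ell=\zeta\lfloor z_\ell/\zeta\rfloor$ and $\psi_\ell=\psi_{\ell,b_\ell}$. Then $z_\ell-r_\ell$ exceeds $b_\ell-\bar r_\ell$ by an amount in $[0,2\zeta]$. By (16) and $\psi_\ell\ge-1$,

$$\langle\psi,z-r\rangle\ge\|b-\bar r\|_2^2/L-2n\zeta.$$

For some $Q$ polynomial in $L$ and $1/\varepsilon$, the bound in Lemma 4.3 is at most $n\zeta$. The average of $\mathbb E[p_0\|b-\bar r\|_2^2]$ is then at most $3nL\zeta$. By (7), $p_0\le1$, and Cauchy–Schwarz,

$$\mathsf{Err}_Q\le\sqrt{3n^2L\zeta}+2n\zeta\le\varepsilon.\qquad∎$$
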